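\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Hh}{\widehat{H}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{The Projected Hessian Complexity Theorem:\\ A Product Law for Constrained Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest eigenvalue of a symmetric $n\times n$ matrix $H$ on the null space of a matrix $A$ can be computed from matrix-vector products, using either a penalty or an inner iteration for the projection. In both approaches the overhead caused by the constraints grows as the tolerance shrinks. We determine the optimal overhead. Let $d$ be the least degree of a polynomial that equals $1$ at zero and has modulus at most $1/2$ on the spectrum of $AA\tp$. We give an algorithm that needs no prior information on $A$ and reaches accuracy $\eps\|H\|$ with $O(\eps^{-1/2}\log(n/\eps))$ products with $H$ and $d$ times as many products with $A$ and $A\tp$. A relative spectral gap $\Delta$ replaces $\eps^{-1/2}$ by $\Delta^{-1/2}$. For every prescribed set of singular values of $A$, and in polynomially large dimension, both counts are optimal up to absolute constants among all adaptive randomized algorithms. This cost cannot be reached by reproducing the projected Krylov process. When $A$ has condition number $\kappa$, we prove that forming the $k$th Chebyshev vector of the reduced Hessian to accuracy $\tau$ takes $\Theta(\kappa k\log(k/\tau))$ products in the worst case, even for constant $\tau$.
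\end{abstract}

\section{Introduction}
\label{sec:intro}

Second-order optimality tests, vibration problems with side conditions, and constrained spectral clustering all ask for an extreme value of a quadratic form on a subspace. Take $H\in\mathbb S^n$, scaled so that $\|H\|\le1$, and a matrix $A\in\R^{m\times n}$ of rank $m<n$. With $Z$ an orthonormal basis of $\mathcal N(A)$, the target is
\[
\lambda_*:=\lambda_{\min}(Z\tp HZ).
\]
In a matrix-free computation neither $Z$ nor the projector $P:=ZZ\tp$ is available. The cost is the number of products with $H$, called \emph{$H$-products}, and the number of products with $A$ or $A\tp$, called \emph{$A$-products}.

In the absence of constraints the benchmark is the Lanczos method.

\begin{lemma}[Kuczy\'nski--Wo\'zniakowski, 1992 \cite{KW92}]
\label{lem:KW}
From a random starting vector, $O(\eps^{-1/2}\log n)$ Lanczos steps determine $\lambda_{\min}(H)$ to within $\eps$ with probability at least $2/3$.
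\end{lemma}

Wang and Xia reduced the constrained problem to unconstrained ones by quantifying Finsler's lemma \cite{Finsler37}, and based a matrix-free continuation method on the following result.

\begin{lemma}[Wang--Xia, 2026 \cite{WX26}]
\label{lem:WX}
Let $c_*$ be the maximum of $\|(AA\tp)^{-1}AHx\|^2$ over the unit vectors $x\in\mathcal N(A)$ with $x\tp Hx=\lambda_*$. The function $f(\rho)=\lambda_{\min}(H+\rho A\tp A)$ has supremum $\lambda_*$, and
\[
f(\rho)=\lambda_*-c_*/\rho+O(\rho^{-2}),\qquad \rho\to+\infty .
\]
The supremum is attained if and only if $c_*=0$.
\end{lemma}

These results leave open how many products the constrained problem requires. If the singular values of $A$ lie in $[1/\kappa,1]$, then $c_*$ can equal $\kappa^2$. The penalty must then be of order $\kappa^2/\eps$, and Lemma~\ref{lem:KW} gives $O(\kappa\eps^{-1}\log n)$ products of each kind. Alternatively, one can run Lanczos with a polynomial approximation of $P$ of accuracy $\eps$. This restores the unconstrained number of steps, at a price of $O(\kappa\log(1/\eps))$ $A$-products per step. To our knowledge this is the best general bound so far, and no lower bound has combined the two sources of difficulty for arbitrary algorithms.

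The projection approach goes back to Golub \cite{Golub73}. Golub, Zhang, and Zha \cite{GZZ00} studied how accurate its inner iterations must be, and Zhou, Bai, and Li \cite{ZBL21} treated inhomogeneous constraints. Inexact Krylov theory \cite{SS03,Simoncini05} permits looser inner tolerances once the outer iteration converges, but it runs the early steps at about the final accuracy. Decentralized principal component analysis is a special case with consensus constraints. There, Ye and Zhang \cite{YZ21} made the inner count independent of $\eps$, though not of the gap $\Delta$, for an unaccelerated outer iteration. Agui\'e, Even, and Massouli\'e \cite{AEM26} obtained the accelerated outer rate with an inner factor $\log(1/(\Delta\eps))$.

For strongly convex minimization under affine constraints, a product law in terms of condition numbers is known for span-type methods \cite{Scaman17,Salim22}. Those algorithms use convexity on the whole space. Here $H-\lambda_*I$ is only known to be semidefinite on $\mathcal N(A)$, and by Lemma~\ref{lem:WX} no penalty makes it semidefinite everywhere when $c_*>0$.

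For a single matrix, lower bounds against all randomized algorithms were proved by Simchowitz, El Alaoui, and Recht \cite{SER18}, and by the block Krylov reduction of Chewi et al.\ \cite{Chewi23}, developed further in \cite{BN23,DEM26,CEMMU26}. Our first lower bound builds on that reduction. Our second exceeds the depth that a block Krylov method needs, so it calls for a different argument.

This paper proves three results.

\begin{itemize}
\item \emph{A lower bound of product form.} For every set of singular values, the number of $A$-products is at least a constant times the Lanczos step count multiplied by the degree needed to project with error $1/2$. This holds even if $H$ is known and only the eigenvalue is requested.

\item \emph{The cost of projected Krylov vectors.} Any algorithm that forms the $k$th Chebyshev or Lanczos vector of the reduced Hessian to accuracy $\tau$ needs $\Omega(\kappa\log(k/\tau))$ $A$-products per step in the worst case. No warm start, relaxation, or recycling strategy removes this logarithm.

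\item \emph{An optimal algorithm.} The eigenpair can nevertheless be computed with one projection sweep of constant accuracy per accelerated step. The method extrapolates the multipliers to third order and calibrates itself to $A$. It attains the lower bounds for $H$-products and $A$-products simultaneously, whether or not $c_*=0$.
\end{itemize}

Section~\ref{sec:main} states the main theorem and proves its lower bound. Section~\ref{sec:krylov} treats Krylov vectors. Section~\ref{sec:algorithm} constructs and analyzes the algorithm, and Section~\ref{sec:conclusion} records what remains open.

Algorithms work in exact real arithmetic. They may be randomized and may choose each query as any measurable function of the earlier answers. We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\mathcal N$ and $\mathcal R$ for null space and range, and $P^\perp:=I-P$. Norms are Euclidean or spectral unless they carry a subscript. Constants in $O$, $\Omega$, and $\Theta$ are absolute, and auxiliary symbols are local to their section.

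\section{Projected Hessian complexity theorem and its lower bound}
\label{sec:main}

For a nonempty compact set $S\subset(0,\infty)$, define the \emph{projection degree}
\[
d(S):=\min\Bigl\{\deg p:\ p(0)=1,\ \max_{t\in S}|p(t)|\le\tfrac12\Bigr\},
\qquad d_A:=d(\spec(AA\tp)).
\]
Chebyshev polynomials give $d([\kappa^{-2},1])=\Theta(\kappa)$. For clustered spectra, $d(S)$ can be arbitrarily smaller than the condition number.

Fix $0<\eps\le\Delta\le1/5$. If $\Delta=\eps$, we call every pair $(H,A)$ as in the introduction \emph{admissible}. If $\Delta>\eps$, admissibility also requires that $Z\tp HZ$ have no eigenvalue in $(\lambda_*,\lambda_*+\Delta)$. Thus $\Delta=\eps$ is the gap-free problem.

\begin{theorem}[Projected Hessian Complexity Theorem]
\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] There is an algorithm that is given only $\eps$, $\Delta$, $\delta\in(0,1/2)$, and access to products, and that for every admissible pair returns, with probability at least $1-\delta$, a unit vector $x$ with
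\begin{equation}
\label{eq:goal}
|x\tp Hx-\lambda_*|\le\eps,\qquad \|P^\perp x\|\le\eps .
\end{equation}
Its numbers of $H$-products and $A$-products are at most
\[
\frac{C}{\sqrt\Delta}\log\frac{n}{\eps\delta}
\qquad\text{and}\qquad
\frac{C\,d_A}{\sqrt\Delta}\log\frac{n}{\eps\delta}.
\]
\item[\textnormal{(ii)}] Let $S\subset(0,\infty)$ be nonempty and compact, and let $n\ge C\,d(S)^8\Delta^{-2}$. Suppose an algorithm estimates $\lambda_*$ to within $\eps$, with probability at least $2/3$, for all admissible pairs of order $n$ with $\spec(AA\tp)\subseteq S$. Then its worst-case numbers of $H$-products and $A$-products are at least
\[
\frac{c}{\sqrt\Delta}\log n
\qquad\text{and}\qquad
\frac{c\,d(S)}{\sqrt\Delta}\log n .
\]
Each of these bounds holds even if the other matrix is known.
\end{enumerate}
\end{theorem}

For fixed $\delta$, the two parts match once $n\ge C\,d(S)^8\eps^{-2}$. We prove (ii) in this section and (i) in Section~\ref{sec:algorithm}.

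\subsection{Preliminaries and a bidiagonal model}

We use two standard facts. The first concerns point evaluations.

\begin{lemma}[Finite Representation]
\label{lem:rep}
Let $\Gamma$ be compact. A linear functional of norm $\Lambda$ on an $r$-dimensional subspace of $C(\Gamma;\R)$ has the form $f\mapsto\sum_{i=1}^r\beta_if(t_i)$ with $t_i\in\Gamma$ and $\sum_i|\beta_i|\le\Lambda$.
\end{lemma}

\begin{proof}
The dual unit ball is the convex hull of the signed point evaluations. By Carath\'eodory's theorem in a supporting hyperplane, each boundary point is a convex combination of $r$ of them.
\end{proof}

The second is \emph{sequential sampling} of a Haar orthogonal matrix $U$. Suppose adaptively chosen products with $U$ and $U\tp$ have revealed relations $Uy_i=\hat y_i$. By invariance, $U$ is conditionally uniform among the orthogonal matrices that satisfy them. If $y=\sum_ia_iy_i+y'$ with $y'$ orthogonal to all $y_i$, then
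\begin{equation}
\label{eq:lazy}
Uy=\sum_ia_i\hat y_i+\|y'\|\,\xi .
\end{equation}
Here $\xi$ can be generated by projecting a fresh standard Gaussian vector onto the orthogonal complement of the $\hat y_i$ and normalizing. Products with $U\tp$ are generated in the same way with the two lists exchanged.

The next lemma produces a bidiagonal matrix of length $d(S)$ whose null vector has constant mass at both ends. Turning a dual certificate of polynomial approximation into a tridiagonal matrix is an idea of Montanaro and Shao \cite{MS24}.

\begin{lemma}[Bidiagonal Model]
\label{lem:bidiag}
Let $d=d(S)$. There is an upper bidiagonal $B\in\R^{d\times(d+1)}$ with $\spec(BB\tp)\subseteq S$ whose unit null vector $(\phi_0,\dots,\phi_d)$ satisfies $\mu:=|\phi_0\phi_d|>1/3$.
\end{lemma}

\begin{proof}
By minimality of $d$, the set $S$ has at least $d$ points, and evaluation at $0$ has norm less than $2$ on the polynomials of degree below $d$ in $C(S)$. Lemma~\ref{lem:rep} gives $p(0)=\sum_{i=1}^d\beta_ip(t_i)$ for these polynomials, with $t_i\in S$ and $\sum_{i=1}^d|\beta_i|<2$. The $t_i$ are distinct and the $\beta_i$ are nonzero. Otherwise some $p$ of degree below $d$ would vanish at all nodes that occur but not at $0$.

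Put $t_0=0$ and $\beta_0=-1$, and give $t_i$ the mass $\mu_i=|\beta_i|/\sum_{j=0}^d|\beta_j|$. Then $\mu_0>1/3$. Let $\pi_0=1,\pi_1,\dots,\pi_d$ be the orthonormal polynomials of this measure. The function $t_i\mapsto\sign\beta_i$ has norm one and is orthogonal to all polynomials of degree below $d$. It therefore equals $\pm\pi_d$, so $|\pi_d(0)|=1$.

Let $J$ be the matrix of multiplication by $t$ in this basis. It is tridiagonal, has eigenvalues $t_0,\dots,t_d$, and has the unit null vector $\phi_j=\sqrt{\mu_0}\,\pi_j(0)$. Hence $|\phi_0\phi_d|=\mu_0$. Since $\phi_d\ne0$, the leading $d\times d$ block of $J\succeq0$ is positive definite. Cholesky factorization now gives $J=B\tp B$ with $B$ as stated.
\end{proof}

\subsection{Proof of the lower bound via a hidden rotation}

We insert an unknown rotation in each of the $d$ links of $B$. One $A$-product then amounts to many simultaneous queries to the rotation, so we need a bound on the number of \emph{rounds} of queries. The simulation and the Wishart comparison below follow the approach of \cite{Chewi23,DEM26}.

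\begin{lemma}[Indistinguishability in Few Rounds]
\label{lem:rounds}
Let $d,T,q,N$ be positive integers with $N>q$, let $0<\alpha\le1$, and let $\theta^{(0)},\theta^{(1)}\in\R$. There are angles $\theta_1,\dots,\theta_{4T+1}$ with $\cos d\theta_i\le1-\alpha$ such that the following holds. For $b\in\{0,1\}$, set
\[
\Psi_b=\diag(\theta^{(b)},\theta_1I_N,\dots,\theta_{4T+1}I_N),\qquad \Psi=U\tp\Psi_bU,
\]
with $U$ Haar. Suppose an algorithm submits at most $q$ vectors $v$ in $T$ adaptive rounds and receives $(\cos\Psi)v$ and $(\sin\Psi)v$ for each. Then the laws of its transcript for $b=0$ and $b=1$ have total variation distance at most
\[
2q\,e^{4T\sqrt\alpha/d}\big/\sqrt{N-q}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of the angles.} Let $\Gamma=\{\theta\in[0,2\pi]:\cos d\theta\le1-\alpha\}$, and let $g$ be the Green function of the complement of $[-1,1-\alpha]$ with pole at infinity. Let $f$ be a real trigonometric polynomial of degree at most $2T$, viewed as a Laurent polynomial in $\zeta=e^{\mathrm i\theta}$. The function
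\[
\log|f|-\frac{2T}{d}\,g\Bigl(\frac{\zeta^d+\zeta^{-d}}2\Bigr)
\]
is subharmonic off $e^{\mathrm i\Gamma}\cup\{0\}$ and bounded above near $0$ and $\infty$. Moreover, $g(1)=\operatorname{arccosh}\frac{2+\alpha}{2-\alpha}\le2\sqrt\alpha$. The maximum principle gives
\[
|f(\theta)|\le\Lambda\max_\Gamma|f|\quad\text{for all real }\theta,\qquad \Lambda:=e^{4T\sqrt\alpha/d}.
\]
By Lemma~\ref{lem:rep}, there are $\theta_i\in\Gamma$ and $\beta_i$ such that, for all these $f$,
\begin{equation}
\label{eq:quadrature}
f(\theta^{(1)})-f(\theta^{(0)})=\sum_{i=1}^{4T+1}\beta_if(\theta_i),\qquad \sum_i|\beta_i|\le2\Lambda .
\end{equation}

\emph{Simulation.} Generate the transcript by \eqref{eq:lazy}. In each round, first sample $Uv$ for all queries $v$, using Gaussian vectors from an independent list $z_1,\dots,z_q$. Then apply $\cos\Psi_b$ and $\sin\Psi_b$, and sample the products with $U\tp$ from separate randomness. By induction, every vector $\hat y_i$ present after round $t$ has the form $\sum_jf_j(\Psi_b)z_j$ with trigonometric polynomials $f_j$ of degree at most $t$. The coefficients of the $f_j$, and the answers returned, depend on the $\hat y_i$ only through their inner products. The transcript is therefore a randomized function, the same for both values of $b$, of the matrices
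\[
\bigl(z_j\tp f(\Psi_b)z_l\bigr)_{j,l\le q}=f(\theta^{(b)})\,\omega\omega\tp+\sum_if(\theta_i)\,\Omega_i,\qquad \deg f\le2T .
\]
Here $\omega\in\R^q$ is standard Gaussian, the $\Omega_i$ are $q\times q$ Wishart matrices with $N$ degrees of freedom, and all are independent.

\emph{Comparison.} By \eqref{eq:quadrature}, passing from $b=0$ to $b=1$ is the same as replacing each $\Omega_i$ by $\Omega_i+\beta_i\omega\omega\tp$. Condition on $\omega$ and rotate it onto the last coordinate axis. In the Bartlett decomposition of $\Omega_i$, the square of the last pivot is an independent $\chi^2_{N-q+1}$ variable that enters only the last diagonal entry. Its density is unimodal and at most $(N-q)^{-1/2}$. Shifting it by $\beta_i\|\omega\|^2$ changes its law by at most $|\beta_i|\|\omega\|^2(N-q)^{-1/2}$ in total variation. Sum over $i$ and use $\mathbb E\|\omega\|^2=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
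Let $d=d(S)$. In Lemma~\ref{lem:rounds} take
\[
\alpha=5\Delta,\quad \theta^{(0)}=0,\quad \cos d\theta^{(1)}=1-3\eps,\quad
T=\Bigl\lfloor\frac{d\log n}{150\sqrt\Delta}\Bigr\rfloor,\quad q=2dT .
\]
With $B,\phi,\mu$ from Lemma~\ref{lem:bidiag}, define
\begin{gather*}
Q=\begin{bmatrix}\cos\Psi&-\sin\Psi\\ \sin\Psi&\cos\Psi\end{bmatrix},\qquad
H=-\sign(\phi_0\phi_d)\,(e_0e_d\tp+e_de_0\tp)\otimes I,\\
A=\diag(I,Q,\dots,Q^{d-1})\,(B\otimes I)\,\diag(I,Q^{-1},\dots,Q^{-d}).
\end{gather*}
Take the largest $N$ for which $H$ has order at most $n$, and pad $H$ with zeros and $A$ with zero columns to reach $n$. Then $\|H\|=1$, $\spec(AA\tp)\subseteq S$, and $H$ depends on neither $U$ nor $b$. Every nonzero block of $A$ is a known multiple of $I$ or $Q\tp$. Hence one round of $2d$ queries simulates one $A$-product.

Apart from the padding, the block column $Z=(\phi_jQ^j)_{j=0}^d$ is an orthonormal basis of $\mathcal N(A)$, and
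\[
Z\tp HZ=-\mu(Q^d+Q^{-d})=-2\mu\,\diag(\cos d\Psi,\cos d\Psi).
\]
So $\lambda_*=-2\mu$ for $b=0$ and $\lambda_*=-2\mu+6\mu\eps$ for $b=1$. These values differ by more than $2\eps$. All other eigenvalues, including the zeros from the padding, are at least $-2\mu(1-5\Delta)\ge\lambda_*+\Delta$. Both instances are therefore admissible, and a successful algorithm has transcripts at distance at least $1/3$.

Suppose it uses at most $T$ $A$-products. The assumption on $n$ gives $dT\le n^{1/4}\log n$ and $N=\Omega(n/(dT))$, while $e^{4T\sqrt\alpha/d}\le n^{0.06}$. By Lemma~\ref{lem:rounds} the distance is
\[
O\bigl(n^{0.06}(dT)^{3/2}n^{-1/2}\bigr)=O\bigl(n^{-0.065}\log^{3/2}n\bigr).
\]
This is below $1/3$ if $C$ is large, a contradiction.

For $H$-products, use Lemma~\ref{lem:rounds} with the same parameters and $d=1$. Take $H=\diag(0,-\cos\Psi,0)$ and the fixed matrix $A=\sqrt t\,(1,0,\dots,0)$ with $t\in S$. Then $\lambda_*$ is $-1$ or $-1+3\eps$, the gap is at least $2\Delta$, and the same estimate applies.
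\end{proof}

\subsection{Maximum eigenvalues and generalized problems}

Theorem~\ref{thm:main} applies to $-H$, and so to the largest constrained eigenvalue. It also settles the number of $A$-products for the constrained generalized problem, which is proposed for future study in \cite{WX26}.

\begin{corollary}[Constrained Pencils]
Let $M\in\mathbb S^n$ satisfy $\|M\|\le1$ and $Z\tp MZ\succeq\chi^{-1}I$ for a known $\chi$. Suppose the smallest eigenvalue $\theta_*$ of the pencil $(Z\tp HZ,Z\tp MZ)$ lies in $[-1,1]$, and let $\eps\le1/10$. Then $O(d_A\sqrt{\chi/\eps}\,\log(n\chi/\eps))$ $A$-products determine $\theta_*$ to within $\eps$ with probability $2/3$. On the class $\spec(AA\tp)\subseteq S$, for large $n$, $\Omega(d(S)\sqrt{\chi/\eps}\,\log n)$ are necessary.
\end{corollary}

\begin{proof}
The smallest constrained eigenvalue of $(H-\theta M)/2$ has the sign of $\theta_*-\theta$ and modulus at least $|\theta_*-\theta|/(2\chi)$. Given an interval of length $w$ containing $\theta_*$, estimate this eigenvalue at the midpoint with tolerance $w/(10\chi)$ and failure probability $\eps/100$. The sign of the estimate excludes one outer quarter of the interval, and the costs form a geometric series. For the lower bound, take the instances above with tolerance and gap parameter $2\eps/\chi$, replace $H$ by $(H+2\mu I)/2$, and let $M=I/\chi$. Here $\mu\le1/2$, and $\theta_*$ is $0$ or $6\mu\eps$.
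\end{proof}

\section{Projected Krylov vectors and the logarithmic overhead}
\label{sec:krylov}

One might hope to attain Theorem~\ref{thm:main}(ii) by reproducing a Krylov process for $Z\tp HZ$ with $O(\kappa)$ amortized $A$-products per step. This section shows that no algorithm can do so. Let $T_k$ be the Chebyshev polynomial of degree $k$. For a given unit vector $b$, put
\[
F_k:=Z\,T_k(Z\tp HZ)\,Z\tp b=T_k(PHP)Pb .
\]

\begin{theorem}[Cost of a Projected Krylov Vector]
\label{thm:krylov}
Let $\kappa\ge2$, $k\ge2$, and $0<\tau\le1/100$. Consider the task of returning, with probability at least $2/3$, a vector within distance $\tau$ of $F_k$, for all $\|H\|\le1$ and all $A$ with singular values in $[1/\kappa,1]$. It can be solved with $k$ $H$-products and $O(\kappa k\log(k/\tau))$ $A$-products. For all sufficiently large even $n$, every algorithm needs at least
\[
\frac{\kappa(k-1)}{32}\log\frac{\sqrt{k-1}}{10\tau}=\Omega\Bigl(\kappa k\log\frac k\tau\Bigr)
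\]
$A$-products in the worst case, even if $H$ is known.
\end{theorem}

The proof has two parts. A successful algorithm must have found $\Omega(k)$ independent directions within angle $O(\tau/\sqrt k)$ of $\mathcal N(A)$. A determinant estimate then shows that the costs of these directions add.

\subsection{Haar words and a determinant bound}

In this section $o(1)$ denotes convergence to zero in probability as $n\to\infty$, with all other parameters fixed. The first lemma is a standard form of asymptotic freeness, which we prove for completeness.

\begin{lemma}[Haar Words]
\label{lem:words}
Fix $l\ge1$. Let $O$ be Haar of order $n$, and let each $O_i$ be $O$ or $O\tp$. Let the vectors $a,b$ and the matrices $B_i$ be deterministic and of bounded norm, with $\operatorname{tr}B_i=o(n)$. Then $a\tp O_lB_{l-1}\cdots B_1O_1b=o(1)$.
\end{lemma}

\begin{proof}
Sample $O$ sequentially. Let $b_i$ be the vector to which $O_i$ is applied, and let $E_i$ be the span of all $b_j$ and $O_jb_j$ with $j\le i$. We claim that the projection of $b_i$ onto $E_{i-1}$ is $o(1)$. This is trivial for $i=1$.

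If it holds for $i$, then by \eqref{eq:lazy} the vector $O_ib_i$ is the sum of an $o(1)$ vector in $E_{i-1}$ and a bounded multiple of a unit vector $\xi$. This $\xi$ is conditionally uniform in a subspace of codimension less than $l$. Hence $y\tp\xi=o(1)$ for every bounded $y$ determined by the past, and $\xi\tp B_i\xi=o(1)$. It follows that $b_{i+1}=B_iO_ib_i$ is asymptotically orthogonal to $E_{i-1}+\spn(b_i)$ and to $\spn(\xi)$. These two spaces are asymptotically orthogonal, and their sum contains $E_i$. This proves the claim. At the last step, $a\tp\xi=o(1)$ gives the result.
\end{proof}

Let $\nu$ be the harmonic measure of $[\kappa^{-2},1]$ seen from $0$. It is a probability measure whose support is the whole interval.

\begin{lemma}[Determinant Bound]
\label{lem:det}
Let $\mathcal P_0$ be the constant vectors in $\R[t]^r$, and let $\mathcal P_j=\mathcal P_{j-1}+\spn(tf_j)$ with $f_j\in\mathcal P_{j-1}$. Suppose $\mathcal P_q$ has an $h$-dimensional subspace on which $\int\|f\|^2d\nu\le\eta^2\|f(0)\|^2$. Then $h\log(1/\eta)\le4q/\kappa$.
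\end{lemma}

\begin{proof}
An exterior product of $h$ vectors from $\mathcal P_j$ has degree at most $j$. This follows by induction: after a multilinear expansion, each nonzero term contains the new vector $tf_j$ at most once.

Evaluation at $0$ is injective on the given subspace. Choose a basis, arranged as a matrix $X(t)$, such that $X(0)$ has orthonormal columns. By the Cauchy--Binet formula, $\pi(t):=\det(X(0)\tp X(t))$ has degree at most $q$, and $\pi(0)=1$. The inequalities of Hadamard and Jensen give $\int\log|\pi|\,d\nu\le h\log\eta$.

Let $g$ be the Green function of the complement of $[\kappa^{-2},1]$ with pole at infinity. Since $\log|\pi|-qg$ is subharmonic on that complement, including infinity,
\[
\int\log|\pi|\,d\nu\ge-q\,g(0)=-q\log\frac{\kappa+1}{\kappa-1}\ge-\frac{4q}\kappa .\qedhere
\]
\end{proof}

\subsection{Proof via two reflections}

\begin{proof}[Proof of Theorem~\ref{thm:krylov}]
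For symmetric contractions $X$ and $Y$, the Chebyshev recurrence gives $\|T_k(X)-T_k(Y)\|\le k^2\|X-Y\|$. It thus suffices to replace $P$ by a scaled Chebyshev polynomial in $A\tp A$ of norm one and error at most $\tau/(3k^2)$. This proves the upper bound.

For the lower bound, fix $q$ and suppose $q$ $A$-products suffice for infinitely many $n=2m$. Let
\[
H=\diag(I_m,-I_m),\qquad A=U_2\tp\Sigma U,\qquad \Sigma=\bigl[\,0,\ \diag(\sqrt{t_1},\dots,\sqrt{t_m})\,\bigr].
\]
Here $U$ and $U_2$ are independent Haar matrices, and the empirical distribution of the $t_i\in[\kappa^{-2},1]$ tends to $\nu$. Fix a unit vector $b$ with $b\tp Hb=0$.

Both $H$ and $W:=2P-I$ are traceless reflections. The matrix $Y=WH$ satisfies $Y^{-1}=WYW$. Hence $(Y+Y^{-1})/2$ commutes with $P$ and agrees with $PHP$ on $\mathcal N(A)$. With $x_j:=(WH)^jPb$, we obtain
\begin{equation}
\label{eq:Fk}
F_k=\tfrac12(Y^k+Y^{-k})Pb=Px_k=\tfrac12(x_k+Hx_{k-1}).
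\end{equation}

\emph{Step 1: what the algorithm can predict.} Sample $U$ and $U_2$ sequentially. At termination, $U$ has been revealed on the span $V$ of the vectors submitted to $A$ or returned by $A\tp$, and $\dim V\le q$. Condition on everything revealed and on the algorithm's random choices, and call a quantity \emph{known} if these data determine it. Let $P_V$ project onto $V$. Then
\[
W=(P_V+O\tp)W_1(P_V+O),
\]
where $W_1$ is a known traceless reflection and $O$ is Haar on $V^\perp$, extended by zero. In particular, $\Wb:=P_VWP_V$ is known.

Let $\omega(W,H)$ be a word in which $W$ and $H$ alternate. Substitute the last display and expand. The term without $O$ or $O\tp$ is $\omega(\Wb,H)$. In every other term, consecutive Haar factors are separated by $W_1$, by $H$, or by a contraction of rank at most $q$. Lemma~\ref{lem:words}, applied on $V^\perp$, gives
\begin{equation}
\label{eq:predict}
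a\tp\omega(W,H)b=a\tp\omega(\Wb,H)b+o(1)\quad\text{for every bounded known }a .
\end{equation}
Use this with $a=b$, both at termination and before the first query, when $\Wb=0$. For every nonempty alternating word it yields
\begin{equation}
\label{eq:zero}
b\tp\omega(W,H)b=o(1),\qquad b\tp\omega(\Wb,H)b=o(1).
\end{equation}
Since $W^2=H^2=I$, distinct alternating words in $W$ and $H$ map $b$ to asymptotically orthonormal vectors. Thus $x_i\tp x_j=\frac12\delta_{ij}+o(1)$ and $\|F_k\|^2=\frac14+o(1)$.

Define the known vectors $y_j:=\frac12(\Wb H)^j(I+\Wb)b$. Their norms are nonincreasing, and \eqref{eq:zero} gives
\begin{equation}
\label{eq:y}
\|y_0\|^2\le\tfrac12+o(1),\qquad y_j\tp Hy_{j-1}=o(1).
\end{equation}
The output $a$ is known, and we may assume $\|a\|\le1$. Put $\bar F=\frac12(y_k+Hy_{k-1})$. By \eqref{eq:Fk}, \eqref{eq:predict}, and \eqref{eq:y},
\[
\|a-F_k\|^2=\|a-\bar F\|^2+\tfrac14-\|\bar F\|^2+o(1)\ge\tfrac14-\tfrac12\|y_{k-1}\|^2-o(1).
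\]
From now on we work on the event of success, where
\begin{equation}
\label{eq:survive}
\|y_{k-1}\|^2\ge\tfrac12-2\tau^2-o(1).
\end{equation}

\emph{Step 2: $V$ contains many almost feasible directions.} For $1\le j\le k':=k-1$, let $v_j=P_VHy_{j-1}$ and $c_j=v_j+y_j\in V$. Then $y_j=P_VWv_j$ and $v_j+Wv_j\in\mathcal N(A)$, so
\[
\|P^\perp c_j\|^2\le\|Wv_j-y_j\|^2=\|v_j\|^2-\|y_j\|^2\le\|y_{j-1}\|^2-\|y_j\|^2 .
\]
Also $v_j\tp y_j=o(1)$ by \eqref{eq:y}, and so $c_j\tp x_j=\|y_j\|^2+o(1)$ by \eqref{eq:predict}. With \eqref{eq:survive}, this gives
\[
\sum_j\|P^\perp c_j\|^2\le2\tau^2+o(1),\qquad \|c_j\|\le1+o(1),\qquad c_j\tp x_j\ge\tfrac12-2\tau^2-o(1).
\]

Let $\sigma=5\tau/\sqrt{k'}$. Let $V_\sigma$ be spanned by the eigenvectors of $P_VP^\perp P_V$ in $V$ with eigenvalues at most $\sigma^2$, and put $h=\dim V_\sigma$. Write $c_j=c_j'+c_j''$ with $c_j'\in V_\sigma$ and $c_j''\perp V_\sigma$. Then
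\[
\sum_j\|c_j''\|^2\le2\tau^2/\sigma^2+o(1),\qquad \sum_j\|P_{V_\sigma}x_j\|^2\le h/2+o(1),
\]
where the second bound uses the asymptotic orthogonality of the $x_j$. By the Cauchy--Schwarz inequality,
\[
k'\bigl(\tfrac12-2\tau^2\bigr)-o(1)\le\sum_jc_j\tp x_j\le\sqrt{k'h/2}+k'/5+o(1).
\]
Hence $h\ge k'/8$ with probability at least $2/3-o(1)$.

\emph{Step 3: the cost of these directions.} Let $z_1,\dots,z_q\in\R^n$ and $z_1',\dots,z_q'\in\R^m$ be the Gaussian vectors used in \eqref{eq:lazy} for products with $U$ and $U_2$, respectively. For $f,\tilde f\in\R[t]^q$, set
\[
\Phi(f,\tilde f)=\sum_if_i(\Sigma\tp\Sigma)z_i+\sum_i\tilde f_i(\Sigma\tp\Sigma)\Sigma^\dagger z_i' .
\]
There is a chain $\mathcal P_j\subset\R[t]^{2q}$ as in Lemma~\ref{lem:det} such that, after $j$ products, the revealed range of $U$ lies in $\Phi(\mathcal P_j)$ and that of $U_2$ lies in $\Sigma\Phi(\mathcal P_j)$. Indeed, a product with $A$ preserves both inclusions without enlarging the space. A product with $A\tp$ adds one vector $\Sigma\tp\Sigma\,\Phi(f,\tilde f)=\Phi(tf,t\tilde f)$ with $(f,\tilde f)\in\mathcal P_{j-1}$. In particular, $UV\subseteq\Phi(\mathcal P_q)$.

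Let $v=U\tp\Phi(f,\tilde f)$. By the law of large numbers, uniformly over the finite-dimensional space of pairs of degree at most $q$,
\[
\|Pv\|^2=(1+o(1))\,m\|f(0)\|^2,\qquad
\|P^\perp v\|^2=(1+o(1))\,m\int\bigl(\|f\|^2+t^{-1}\|\tilde f\|^2\bigr)d\nu .
\]
For nonzero $v\in V_\sigma$, it follows that $f(0)\ne0$ and $\int\|f\|^2d\nu\le4\sigma^2\|f(0)\|^2$. Discarding the components $\tilde f$ leaves a chain of the same form. Lemma~\ref{lem:det} gives $h\log(1/(2\sigma))\le4q/\kappa$. Together with $h\ge k'/8$, this is the stated bound.
\end{proof}

\begin{remark}
In this instance $F_0,\dots,F_k$ are asymptotically orthogonal. The Lanczos vector of degree $k$ for $PHP$ and $Pb$ is therefore $2F_k+o(1)$, and a lower bound of the same order holds for it. By contrast, if $P^\perp HP=0$, then $F_k=PT_k(H)b$ needs only one projection. The overhead thus comes from the coupling block $P^\perp HP$, which is also the source of $c_*$ in Lemma~\ref{lem:WX}.
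\end{remark}

\begin{remark}
The bound is not one on depth. Let $R$ be a sweep as in \eqref{eq:sweep} below. Write $P=\sum_{j\ge0}P_j$ with $P_0=R$ and $P_j=R^{j+1}-R^j$, so that $\sum_j2^j\|P_j\|\le2$. Expand $T_k(PHP)P$ and drop the terms whose indices sum to more than $J$. The error is at most $3^k2^{k+1-J}$. Hence $O(\kappa(k+\log(1/\tau)))$ rounds of parallel products suffice to approximate $F_k$.
\end{remark}

\section{A matrix-free extrapolated-multiplier framework}
\label{sec:algorithm}

We now prove Theorem~\ref{thm:main}(i). The iteration below does not reproduce a projected Krylov sequence. It projects accurately only the slowly varying part of the iterates, which carries the extremal eigenvector, and it damps the rest.

\subsection{Calibration of a projection sweep}

A \emph{sweep} is a multiplication by a fixed polynomial $R$ in $A\tp A$ such that
\begin{equation}
\label{eq:sweep}
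R=P+N,\qquad 0\preceq N\preceq2^{-8}P^\perp .
\end{equation}
If bounds on the singular values are known, a Chebyshev polynomial provides one. In general a sweep of nearly minimal degree can be learned. We use the elementary bound
\begin{equation}
\label{eq:sphere}
\Pr\bigl(|y\tp g|<t/\sqrt n\bigr)\le t
\end{equation}
for a fixed unit vector $y$ and a uniformly random unit vector $g$ in $\R^n$.

\begin{lemma}[Calibration]
\label{lem:calib}
With $O(d_A\log(m/\delta))$ $A$-products and no prior information on $A$, one can find a polynomial $R$ in $A\tp A$ of degree $O(d_A)$ that satisfies \eqref{eq:sweep} with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Draw a random unit vector $g\in\R^m$. With probability at least $1-\delta$, all its coordinates in an eigenbasis of $AA\tp$ have modulus at least $2^{-j}$, where $j=\lceil\log_2(m^{3/2}/\delta)\rceil$. For $r=1,2,4,\dots$, compute $(AA\tp)^ig$ for $i\le rj$, and look for a polynomial $p$ with
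\[
\deg p\le r,\qquad p(0)=1,\qquad \|p(AA\tp)^jg\|\le4^{-j}.
\]
This is a convex feasibility problem that needs no further products. The square of the polynomial defining $d_A$ solves it once $r\ge2d_A$, so the search stops with $r<4d_A$. On the above event, any solution satisfies $|p|\le1/2$ on $\spec(AA\tp)$. Take $R=p(A\tp A)^8$.
\end{proof}

\subsection{The iteration and its effective penalty}

Let $\ell\in[-2,\lambda_*]$, $0\le\gamma\le1/8$, and $g\in\R^n$. Put $K=(H-\ell I)/8$ and $D=PKP$, so that $\|K\|\le1/2$ and $D\succeq0$. With all vectors of negative index equal to zero, compute for $k=0,1,\dots$
\begin{equation}
\label{eq:iter}
\begin{aligned}
v_k&=(I-K)(2x_{k-1}-x_{k-2})+\gamma x_{k-1}+\mathbf 1_{k=0}\,g,\\
x_k&=R\,(v_k-3w_{k-1}+3w_{k-2}-w_{k-3}),\\
w_k&=v_k-x_k .
\end{aligned}
\end{equation}
Each step uses one $H$-product and one sweep. The vector $w_k$ estimates the multiplier term $P^\perp v_k$. The first line is a variant of Nesterov's recurrence \cite{Nesterov83}. Accelerated recurrences were used to expose negative curvature in \cite{CDHS17,JNJ18}, and extrapolated starting guesses for inner iterations are familiar in molecular dynamics \cite{Kolafa04}. Our task is to show that a sweep of fixed accuracy preserves the accelerated rate.

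Identify a sequence with its formal power series, $x=\sum_kx_kz^k$, and put $s=1-z$. Write $|\cdot|_1$ for the sum of the norms of the coefficients, and $\|x\|_{(k)}^2=\sum_{j\le k}\|x_j\|^2$. Multiplication by a matrix series $M$ increases each of $\|x\|_{(k)}$ and $\max_{j\le k}\|x_j\|$ by a factor of at most $|M|_1$.

\begin{lemma}[Transfer Form]
\label{lem:transfer}
Let
\[
L=(1-s^2)(I-K)+\gamma zI,\qquad G=\bigl(I-(1-s^3)N\bigr)^{-1}N,\qquad \Pi=P+s^3G .
\]
Then $v=Lx+g$ and $x=\Pi v$, with $|L|_1\le5$ and $|G|_1\le1/240$. In particular, if $X_T:=\max_{j\le T}\|x_j\|$, then
\begin{equation}
\label{eq:maxbounds}
\|v_j\|\le5X_T+\|g\|,\qquad \|P^\perp x_j\|\le(5X_T+\|g\|)/30\qquad(j\le T).
\end{equation}
\end{lemma}

\begin{proof}
The first identity restates the first line of \eqref{eq:iter}. The other two lines give $x=R(s^3v+(1-s^3)x)$. Applying $P$ yields $Px=Pv$, and applying $P^\perp$ yields $P^\perp x=s^3Gv$. The bounds follow from $|1-s^2|_1=3$, $|1-s^3|_1=7$, $|s^3|_1=8$, and a Neumann series.
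\end{proof}

\begin{remark}
If $R$ is invertible, the two identities combine to
\[
\bigl[(s^2-\gamma z)I+(1-s^2)K+s^{-3}(R^{-1}-I)\bigr]x=g .
\]
The matrix $R^{-1}-I$ is semidefinite with null space $\mathcal N(A)$. A mode that grows at rate $s\approx\sqrt\eps$ therefore sees a penalty of order $\eps^{-3/2}$, although all coefficients in \eqref{eq:iter} are bounded. At that penalty the first-order error in Lemma~\ref{lem:WX} is negligible. This observation motivates the method and is not used in the proofs.
\end{remark}

\subsection{Energy and growth estimates}

The first estimate says that an iterate with a large feasible part has a small Rayleigh quotient.

\begin{lemma}[Energy Bound]
\label{lem:energy}
For every $k$, the vector $u_k:=Px_k$ satisfies $u_k\tp(K-\gamma I)u_k\le3\|g\|^2$.
\end{lemma}

\begin{proof}
Let $p=su$ and $a=s^2u$ be the first and second differences of $u$. Applying $P$ to $v=L(u+s^3Gv)+g$ gives
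\begin{equation}
\label{eq:tangent}
(I-D)a+Du-\gamma zu=sh+Pg,\qquad h:=-(1-s^2)PKG\,s^2v .
\end{equation}
Multiplying the same identity by $s^2$ instead gives
$\|s^2v\|_{(k)}\le5\|a\|_{(k)}+\frac16\|s^2v\|_{(k)}+\sqrt6\,\|g\|$. Hence
\begin{equation}
\label{eq:hbound}
\|h\|_{(k)}\le\tfrac1{160}\|s^2v\|_{(k)}\le\tfrac1{160}\bigl(6\|a\|_{(k)}+3\|g\|\bigr).
\end{equation}

Take the inner product of the $j$th coefficient of \eqref{eq:tangent} with $2p_j$ and sum over $j\le k$. The left side telescopes to
\[
p_k\tp(I-D)p_k+u_k\tp(D-\gamma I)u_k+\sum_{j\le k}\bigl(a_j\tp(I-D)a_j+p_j\tp(D+\gamma I)p_j\bigr).
\]
This is at least $\frac12\|p_k\|^2+\frac12\|a\|_{(k)}^2+u_k\tp(K-\gamma I)u_k$. Since $p_0=Pg$, summation by parts turns the right side into
\[
2\|Pg\|^2+2h_k\tp p_k-2\sum_{j=1}^kh_{j-1}\tp a_j
\le2\|g\|^2+\tfrac14\|p_k\|^2+\tfrac14\|a\|_{(k)}^2+8\|h\|_{(k)}^2 .
\]
By \eqref{eq:hbound}, $8\|h\|_{(k)}^2\le\frac14\|a\|_{(k)}^2+\|g\|^2$, and the claim follows.
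\end{proof}

The proof shows the role of third-order extrapolation. One factor $s$ is spent on summation by parts, and the other two match the dissipation $\|s^2u\|^2_{(k)}$.

The second estimate says that a low constrained eigenvalue forces growth at the accelerated rate.

\begin{lemma}[Growth Bound]
\label{lem:growth}
Suppose $\gamma>0$ and $\lambda_*\le\ell+4\gamma$. There is a unit vector $y$, independent of $g$, such that for all $T$
\[
5X_T+\|g\|\ge\frac{e^{\sqrt\gamma\,T/2}}{6(T+1)}\,|y\tp g| .
\]
\end{lemma}

\begin{proof}
For real $z\in[0,1]$, the matrix $L(z)$ is symmetric, and $\Pi(z)$ is positive semidefinite and equal to the identity on $\mathcal N(A)$. The function $\varphi(z)=\lambda_{\max}(\Pi^{1/2}L\Pi^{1/2})$ is continuous, and $\varphi(0)=0$. A constrained unit minimizer $x_*$ has $x_*\tp Kx_*\le\gamma/2$. Testing with it at $s=\sqrt\gamma/2\le1/4$ gives
\[
\varphi(1-\sqrt\gamma/2)\ge(1-\gamma/4)(1-\gamma/2)+3\gamma/4\ge1 .
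\]
So $\varphi(z_0)=1$ for some $z_0\in(0,1-\sqrt\gamma/2]$. If $\psi$ is a corresponding eigenvector, then $\Pi(z_0)^{1/2}\psi\ne0$. Normalizing this vector gives $y$ with $y\tp(I-L(z_0)\Pi(z_0))=0$.

Let $\tilde v=\sum_{j\le T}v_jz^j$. Since $v=L\Pi v+g$, the series $(I-L\Pi)\tilde v-g$ consists of the terms of $-L\Pi\tilde v$ of degree above $T$. Evaluate it at $z_0$ and multiply by $y\tp$. As $|L\Pi|_1\le6$, we get
\[
|y\tp g|\le6(T+1)\,z_0^{T+1}\max_{j\le T}\|v_j\| .
\]
Now use \eqref{eq:maxbounds}.
\end{proof}

\subsection{The algorithm without a gap}

Algorithm~\ref{alg:main} uses the two estimates to shrink an interval $[\ell,\ell+16\gamma]$ around $\lambda_*$. To \emph{purify} a vector means to apply sweeps and normalize. This keeps the direction of its feasible part, and each sweep divides the tangent of its angle to $\mathcal N(A)$ by at least $256$. For a unit vector $x$ and $u=Px/\|Px\|$, we have
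\begin{equation}
\label{eq:rayleigh}
|x\tp Hx-u\tp Hu|\le2\|P^\perp x\|,
\end{equation}
because the right side is the trace norm of $xx\tp-uu\tp$.

\begin{algorithm}[ht]
\caption{Extrapolated-multiplier method}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Products with $H$, $A$, $A\tp$; tolerance $\eps$; failure probability $\delta$.
\STATE Set $J=\lceil\log_{4/3}(2/\eps)\rceil$ and $\delta'=\delta/(J+2)$. Calibrate $R$ with failure probability $\delta'$.
\STATE Let $x$ be a random unit vector purified by $\lceil\log(n/(\eps\delta'))\rceil$ sweeps. Set $\ell=-1$, $\gamma=1/8$.
\WHILE{$16\gamma>\eps$}
\STATE Draw a random unit vector $g$. Run \eqref{eq:iter} up to $T=\lceil C_0\gamma^{-1/2}\log(n/(\gamma\delta'))\rceil$.
\STATE Let $x_k$ be an iterate of largest norm, and let $\hat x$ be $x_k$ purified by $\lceil\log(1/\eps)\rceil$ sweeps.
\STATE If $\|x_k\|\ge1$ and $\hat x\tp H\hat x\le\ell+11\gamma$, set $x=\hat x$. Otherwise set $\ell\leftarrow\ell+4\gamma$.
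\STATE Set $\gamma\leftarrow3\gamma/4$.
\ENDWHILE
\RETURN $x$ and $\ell$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\Delta=\eps$]
We show that the loop maintains
\begin{equation}
\label{eq:invariant}
\ell\le\lambda_*\le\ell+16\gamma,\qquad x\tp Hx\le\ell+16\gamma,\qquad \|P^\perp x\|\le\eps/32 .
\end{equation}
By Lemma~\ref{lem:calib} and \eqref{eq:sphere}, both \eqref{eq:sweep} and \eqref{eq:invariant} hold initially, except with probability $2\delta'$.

If $X_T=\|x_k\|\ge1$, then \eqref{eq:maxbounds} gives $\|P^\perp x_k\|\le X_T/5$, and hence $\|P^\perp\hat x\|\le\eps/32$. By \eqref{eq:rayleigh}, the Rayleigh quotients of $\hat x$ and $u_k$ then differ by less than $\gamma$. Acceptance of $\hat x$ therefore implies $\lambda_*\le\ell+12\gamma$, and it preserves \eqref{eq:invariant}.

Rejection preserves \eqref{eq:invariant} unless $\lambda_*<\ell+4\gamma$. In that case, if the absolute constant $C_0$ is large enough, Lemma~\ref{lem:growth} and \eqref{eq:sphere} give $X_T\ge4/\sqrt\gamma$ except with probability $\delta'$. Then $\|u_k\|^2\ge\frac{24}{25}X_T^2\ge15/\gamma$, and Lemma~\ref{lem:energy} yields
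\[
\frac{u_k\tp Hu_k}{\|u_k\|^2}\le\ell+8\Bigl(\gamma+\frac\gamma5\Bigr)\le\ell+10\gamma .
\]
So $\hat x$ is accepted.

There are at most $J$ passes, so the total failure probability is at most $\delta$. At termination, \eqref{eq:invariant} and \eqref{eq:rayleigh} give \eqref{eq:goal}. The values $\gamma^{-1/2}$ grow geometrically, so the total number of steps is $O(\eps^{-1/2}\log(n/(\eps\delta)))$. The purifications inside the loop add $O(\log^2(1/\eps))=O(\eps^{-1/2})$ sweeps. Each sweep costs $O(d_A)$ $A$-products, and the initialization is within the stated bound.
\end{proof}

\subsection{Linear convergence under a gap}

With $\gamma=0$, the same iteration solves shifted reduced systems to constant accuracy, with no logarithmic factor. Let $\Hh$ be the restriction of $PHP$ to $\mathcal N(A)$.

\begin{lemma}[Reduced Solve]
\label{lem:solve}
Let $0<\sigma\le1$ and $-2\le\ell\le\lambda_*-\sigma$. For any $g$, $O(\sigma^{-1/2})$ steps of \eqref{eq:iter} produce a vector $y$ with
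\[
\|(\Hh-\ell I)Py-Pg\|\le\|g\|/100,\qquad \|y\|=O(\|g\|/\sigma).
\]
\end{lemma}

\begin{proof}
Take $\gamma=0$ and $y=\frac18\sum_{j<T}(1-j/T)x_j$. Lemma~\ref{lem:energy} gives $\|u_j\|^2\le24\|g\|^2/\sigma$. By \eqref{eq:maxbounds}, all $x_j$ and $v_j$ have norm $O(\|g\|/\sqrt\sigma)$. So do the coefficients of $s^{-1}h=-(1-s^2)PKG\,sv$. Divide \eqref{eq:tangent} by $s^2$ and compare the coefficients of $z^{T-1}$:
\[
T\bigl((\Hh-\ell I)Py-Pg\bigr)=(s^{-1}h)_{T-1}-(I-D)u_{T-1}.
\]
It suffices to let $T$ be a large constant times $\sigma^{-1/2}$.
\end{proof}

We finish by inexact inverse iteration in correction form; compare \cite{GY00}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\Delta>\eps$]
Let $\sigma=\Delta/100$. Run Algorithm~\ref{alg:main} with tolerance $\sigma$, and lower its output $\ell$ by $\sigma$. Then $\sigma\le\lambda_*-\ell\le2\sigma$. Let $P_*$ project onto the eigenspace of $\Hh$ for $\lambda_*$. We say that a unit vector $x$ and a vector $w\in\mathcal R(A\tp)$ are \emph{at level} $\eta\le3\sigma$ if $u=Px/\|Px\|$ satisfies
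\[
\|(\Hh-\lambda_*I)u\|\le\eta,\qquad \|x-u\|\le\eta/1000,\qquad \|w-P^\perp Hx\|\le\eta/1000 .
\]
Purification reduces the second error. The update
\begin{equation}
\label{eq:wupdate}
w\leftarrow Hx-R^j(Hx-w)
\end{equation}
keeps $w$ in $\mathcal R(A\tp)$ and divides the third error by at least $256^j$.

\emph{Start.} The output $x$ of Algorithm~\ref{alg:main} has $u\tp Hu\le\lambda_*+2\sigma$, so the gap gives $\|P_*x\|\ge0.98$. Apply Lemma~\ref{lem:solve} with $g=x$. Then $\|Py\|\ge0.97/(2\sigma)$ and $\|(\Hh-\lambda_*I)Py\|\le1.01$. Purify $y$, and apply \eqref{eq:wupdate} starting from $w=0$. This reaches level $3\sigma$ with $O(\log(1/\sigma))$ sweeps.

\emph{Step.} Let $(x,w)$ be at level $\eta$, and let $\theta=u\tp Hu$. The gap gives $\|u-P_*u\|\le\eta/\Delta\le0.03$. Hence $0\le\theta-\lambda_*\le0.03\eta$ and $\theta-\ell\le3\sigma$. The vector
\[
g=Hx-(x\tp Hx)x-w
\]
is within $5\eta/1000$ of $(\Hh-\theta I)u$, whose norm is at most $\eta$. Apply Lemma~\ref{lem:solve} to $g$, and put $u'=P(x-y)$. Since $\|\Hh-\ell I\|\le3$,
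\[
(\Hh-\ell I)u'=(\theta-\ell)u+\xi,\qquad \|\xi\|\le\eta/50 .
\]
Multiplying by $(\Hh-\lambda_*I)(\Hh-\ell I)^{-1}$ and by $P_*$, respectively, gives
\[
\|(\Hh-\lambda_*I)u'\|\le\frac{3\sigma\eta}{\Delta}+\frac\eta{50}=\frac\eta{20},
\qquad
\|u'\|\ge\|P_*u\|-\frac{\eta}{50\sigma}\ge0.9 .
\]
So $x-y$, normalized, meets the first condition of level $\eta/2$. Its other two errors are $O(\eta/\sigma)$, because $\|y\|=O(\eta/\sigma)$. Purification followed by \eqref{eq:wupdate} restores the remaining conditions with $O(\log(1/\sigma))$ sweeps.

Each level costs $O(\Delta^{-1/2})$ $H$-products and sweeps. After $O(\log(1/\eps))$ levels we have $\eta\le\eps$, and \eqref{eq:goal} holds. Adding the cost of Algorithm~\ref{alg:main} at tolerance $\sigma$ completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

In high dimension, the matrix-vector cost of a constrained extremal eigenpair is the product of the Lanczos step count and the projection degree of the constraints. This holds for every set of singular values. The failure of finite attainment along the penalty path does not raise the optimal cost. Reproducing the projected Krylov vectors, on the other hand, costs a logarithmic factor more per step, whatever algorithm is used.

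The results concern exact arithmetic. We have not optimized the constants or tested the method numerically. Open questions include its behavior under rounding, the complexity in dimensions below the threshold of Theorem~\ref{thm:main}(ii), and the optimal cost of several eigenpairs.

\end{document}
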